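# Exact conditions for learning the $Q$-matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Xu and Ying proved that the $Q$-matrix of the DINA model can be estimated consistently if the guessing probabilities are known, the matrix is complete and every attribute is used twice. We replace their conditions on the matrix by a necessary and sufficient one, which does not involve completeness and can be checked by bipartite matching. For unknown guessing probabilities we give a condition that is always necessary, and that is sufficient on a class containing almost all designs of moderate length. As a consequence, $k+1$ items are necessary and almost always sufficient to learn a matrix with a large number $k$ of attributes, even when all item parameters are unknown.

## 1. Introduction

A diagnostic test aims to reveal which of $k$ skills, or attributes, a subject has mastered. The attributes needed for each of its $m$ items are recorded in the $Q$-matrix [11]. In the DINA model [7], a subject is capable of an item when he or she has all the attributes it needs, and the response is this capability perturbed by slipping and guessing. A matrix supplied by experts may be wrong, so one would like to know when the responses determine it.

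The first answer is due to Liu, Xu and Ying [10, Theorem 4.2]. They assume that the guessing probabilities are known and that all attribute profiles occur. They prove that $Q$ can be estimated consistently if each attribute is required by at least two items and $Q$ is *complete*, that is, each attribute has an item requiring it alone.

Unknown guessing probabilities were treated in [3, 12]. Gu and Xu [6] then showed that $Q$ and all other parameters are jointly identifiable exactly when $Q$ contains an identity block, the remaining block has distinct columns, and each attribute is required three times. Such a test has more than $k+\log_2k$ items. The necessity of these conditions concerns all parameters together, not $Q$ alone. Recently Lin and Xu [8] characterized identifiability of $Q$ in the noiseless model, where completeness turns out to be unnecessary. For the DINA model they gave sufficient conditions on two blocks of items [8, Theorem 7].

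To our knowledge, no necessary and sufficient condition for learning $Q$ itself has been available when item parameters are unknown. There are two obstacles. First, the noise of an item can be reinterpreted as a new attribute, which may make several true attributes redundant. Second, a change of item parameters acts on the latent distribution with coefficients of both signs, so latent classes can disappear by cancellation.

This paper determines exactly when the first obstacle arises and develops a counting argument to control the second. The results are as follows.

- With known guessing probabilities, the setting of [10], we characterize all learnable matrices (Theorem 3.1).
- With unknown guessing probabilities, we give a necessary condition for all matrices and prove that it is sufficient under two side conditions (Theorem 4.1). Every matrix satisfying the necessary condition becomes learnable after about $\log_2k$ items are added (Theorem 4.2).
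- For large $k$, the shortest learnable test has exactly $k+1$ items, and almost every test of that length is learnable (Corollary 4.3).

The two characterizations are proved in two versions, according to whether a rival model must give positive probability to every profile or, as in [8], need not.

Several tools come from earlier work. Centering the responses at item parameters is the $T$-matrix transformation of [10, 13]. Describing $Q$ by its ideal response patterns is the viewpoint of [8] and of knowledge space theory [4], and grouping indistinguishable profiles follows [5]. Splitting the items into two or three groups is familiar from [8] and [1], although our groups may be far too small to satisfy a full rank condition.

Section 2 introduces the model, the estimator and the conditions. Sections 3 and 4 treat known and unknown guessing probabilities, and Section 5 discusses what remains open. The theorems are proved in Section 6, with two longer arguments placed in the Appendix.

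## 2. Model specifications and basic results

### 2.1. The model

Let $[m]=\{1,\dots,m\}$ with $m\ge2$. The true matrix $Q$ is binary, of size $m\times k$, and has no zero row. We identify its $a$th column with the set
$$S_a=\{i:Q_{ia}=1\}.$$
A subject with attribute profile $\mathbf A\in\{0,1\}^k$ is incapable of exactly the items in
$$F(\mathbf A)=\bigcup_{a:A^a=0}S_a .$$
Given $\mathbf A$, the binary responses $R^1,\dots,R^m$ are independent. The probability that $R^i=1$ is $g_i$ if $i\in F(\mathbf A)$ and $c_i$ otherwise, where $0\le g_i<c_i\le1$. Thus $g_i$ is the guessing probability and $1-c_i$ is the slipping probability.

We observe the responses of $N$ independent subjects whose profiles have distribution $\mathbf p$, and we write $\theta=(c,g,\mathbf p)$. As in [10], the true population is always assumed to be *diversified*: $p_{\mathbf A}>0$ for all $\mathbf A$.

Let $\pi$ be the distribution of $F(\mathbf A)$. The responses depend on $(Q,\mathbf p)$ only through $\pi$. The support of $\pi$ is
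$$\mathcal U(Q)=\{\text{all unions of columns of }Q\},$$
where the empty union is included. Conversely, any distribution with support $\mathcal U(Q)$ comes from a diversified $\mathbf p$, and any distribution with support inside $\mathcal U(Q)$ comes from some $\mathbf p$. If $Q$ is complete, then $\pi$ determines $\mathbf p$.

### 2.2. Estimation of the $Q$-matrix

For each nonempty set of items, record the proportion of subjects who answer all of them correctly, and collect these proportions in a vector $\alpha$. Let $T(Q',\theta')$ be the expectation of $\alpha$ under $(Q',\theta')$. It determines the response distribution.

For $\varepsilon\ge0$, let $\Theta_\varepsilon(Q')$ be the set of $\theta'$ with $c',g'\in[0,1]^m$, all $c_i'-g_i'\ge\varepsilon$ and all $p'_{\mathbf A}\ge\varepsilon$. When $g$ is known we also require $g'=g$. Put
$$\Delta_\varepsilon(Q')=\min_{\theta'\in\Theta_\varepsilon(Q')}|T(Q',\theta')-\alpha|,$$
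where $|\cdot|$ is the maximum norm and an empty minimum is infinite.

Our estimator $\hat Q$ is a matrix with the fewest columns among those satisfying
$$\Delta_{1/\log N}(Q')\le N^{-1/4},\tag{2.1}$$
and is arbitrary if there is none. It does not use the value of $k$. We also consider a minimizer $\tilde Q$ of $\Delta_0$ over all $m\times k$ matrices. Apart from the choice of norm, this is the estimator of [10] with the unknown item parameters profiled out.

### 2.3. Example

Consider
$$Q_1=\begin{pmatrix}0&1&1\\1&0&1\\1&1&0\\1&1&1\end{pmatrix},\qquad Q_2=\begin{pmatrix}1&0&0\\0&1&0\\0&0&1\\1&1&1\end{pmatrix}.$$
Each column of $Q_1$ is a union of two columns of $Q_2$. Hence $Q_2$ reproduces every response distribution of $Q_1$, and $\tilde Q$ cannot rule it out. This imitation, however, assigns probability zero to every profile lacking exactly one attribute. We will see that, when $g$ is known, no other matrix with at most three columns imitates $Q_1$ with a diversified population, and that $\hat Q$ recovers $Q_1$.

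### 2.4. Basic results

We use the following notation.

- $Q\sim Q'$ means that the two matrices agree up to the order of their columns.
- For $I\subseteq[m]$, the submatrices formed by the rows in $I$ and outside $I$ are $Q_I$ and $Q_{-I}$. The *trace* of a set on $I$ is its intersection with $I$.
- A nonempty member of $\mathcal U(Q)$ is *irreducible* if it is not a union of smaller members. The number of irreducible members is $r(Q)$. It is the number of distinct nonzero columns that are not unions of smaller columns.
- The *Boolean rank* $\beta(Q)$ is the least number of columns of a matrix $Q'$ with $\mathcal U(Q)\subseteq\mathcal U(Q')$. A matrix without rows has $r=\beta=0$.
- The *reduced column* of attribute $a$ is
$$D_a=S_a\setminus\bigcup\{S_b:b\ne a,\ S_b\subseteq S_a\}.$$

**Definition 2.1.** A *competitor* of $(Q,\theta)$ is a pair $(Q',\theta')$ with the same response distribution, where $Q'$ is any binary matrix with $m$ rows and at most $k$ columns, $0\le g_i'<c_i'\le1$, and $\mathbf p'$ is any distribution. When $g$ is known we require $g'=g$.

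We call $Q$ *identifiable* if, for every diversified $\theta$, every diversified competitor has $Q'\sim Q$. We call it *strongly identifiable* if this holds for all competitors. In either case we add *with its parameters* if these competitors also have $(c',g',\pi')=(c,g,\pi)$.

**Definition 2.2.** A set $J$ of items *isolates* $F\in\mathcal U(Q)$ if no other member of $\mathcal U(Q)$ has the same trace on $J$. It is *isolating* if it isolates each of $\varnothing,S_1,\dots,S_k$.

A superset of an isolating set is isolating. If the traces $S_1\cap J,\dots,S_k\cap J$ are nonempty and none is contained in another, then $J$ is isolating. So $n\ge2$ items can form an isolating set once $\binom n{\lfloor n/2\rfloor}\ge k$, which allows $n=(1+o(1))\log_2k$.

**Definition 2.3.** An item is *nested* if some other item requires every attribute that it requires.

The theorems draw on the following conditions.

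- **A1.** $\left|\bigcup_{a\in B}D_a\right|>|B|$ for every nonempty set $B$ of attributes.
- **A2.** $|I|+r(Q_{-I})>k$ for every nonempty set $I$ of items.
- **A3.** If $Q'$ has at most $k$ columns and $\mathcal U(Q)\subseteq\mathcal U(Q')$, then $Q'\sim Q$.
- **A4.** $|S_a|\ge2$ for every $a$.
- **A5.** There are three disjoint isolating sets.
- **A6.** No item is nested.

**Remark 2.1.** Strong identifiability is the notion studied in [8]. Condition A3 expresses it for the noiseless model, and [8] gives equivalent criteria and a satisfiability test. Every complete matrix satisfies A3, since its $k$ columns are irreducible and have $2^k$ distinct unions. All the consistency and identifiability theorems quoted in the Introduction therefore concern matrices satisfying A3.

**Theorem 2.4.** *Let $g$ be known or unknown, and fix a diversified $\theta$.*

*(i) If $Q$ is identifiable, then for all sufficiently large $N$,*
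$$P(\hat Q\nsim Q)\le2^{m+1}e^{-2\sqrt N}.$$
*If $Q$ is identifiable with its parameters, then the values of $(c,g,\pi)$ fitted in (2.1) are consistent as well.*

*(ii) If $Q$ is strongly identifiable, then $P(\tilde Q\sim Q)\to1$.*

**Remark 2.2.** If $Q$ is not identifiable, then two inequivalent matrices produce the same data from diversified populations, and no estimator is consistent for both. The competitors built in our necessity proofs have no zero row. One with fewer than $k$ columns can be padded with zero columns or with repeated columns, and at least one of these paddings is inequivalent to $Q$. Our results are therefore unchanged if competitors must have exactly $k$ columns and no zero row.

## 3. DINA model with known guessing probabilities

The first main result gives the exact form of Theorem 4.2 of [10].

**Theorem 3.1.** *Suppose that $g\in[0,1)^m$ is known and $c$ is unknown.*

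*(i) $Q$ is identifiable if and only if A1 holds.*

*(ii) $Q$ is strongly identifiable if and only if A3 and A4 hold.*

*In both cases the conditions give identifiability with the parameters. In particular, under A1 the matrix $Q$, the number $k$, and the parameters $c$ and $\pi$ are estimated consistently.*

**Remark 3.1.** Suppose that $Q$ is complete and satisfies A4, as in [10]. Then $D_a=S_a$. The union in A1 contains one single-attribute item for each $a\in B$ and at least one further item, so A1 holds. The matrix $Q_1$ of Section 2.3 also satisfies A1, although it has no single-attribute item and violates A3.

**Remark 3.2.** Condition A1 holds exactly when, for every item $i$, the sets $D_1\setminus\{i\},\dots,D_k\setminus\{i\}$ satisfy Hall's marriage condition. It can thus be checked by solving $m$ bipartite matching problems. If A4 holds and A1 fails, the proof gives an inequivalent competitor at every $\theta$ with all $c_i<1$. The failure is then not confined to exceptional parameter values.

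**Remark 3.3.** In [10] it is assumed only that $c_i\ne g_i$. The theorem covers this case. The identity $ER^i-g_i=(c_i-g_i)P(i\notin F(\mathbf A))$ shows that the sign of $c_i-g_i$ is shared by all competitors. Where it is negative, replace $R^i$ by $1-R^i$. The estimator then uses the constraint $|c_i'-g_i|\ge\varepsilon$.

## 4. Extension to unknown guessing probabilities

When $g$ is unknown, a rival model can detach any item from the true attributes at the price of one new attribute. Condition A2 says that doing so always increases the total number of attributes.

### 4.1. Identifiability results

**Theorem 4.1.** *Suppose that $c$ and $g$ are unknown.*

*(i) Every identifiable matrix satisfies A2, and every strongly identifiable matrix satisfies A3.*

*(ii) Assume A5 and A6. Then $Q$ is identifiable if and only if A2 holds, and strongly identifiable if and only if A3 holds. In both cases the condition gives identifiability with the parameters.*

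Under A5 and A6, therefore, the noiseless criterion of [8] remains exact when all $2m$ item parameters are unknown.

The next theorem allows nested items. Give weight $1/2$ to each nested item and weight $1$ to every other item, and let $w(I)$ be the total weight of $I$.

**Theorem 4.2.** *Suppose that $c$ and $g$ are unknown. Then $Q$ is identifiable with its parameters in each of the following cases.*

*(a) A5 holds, and $w(I)+r(Q_{-I})>k$ for every nonempty $I\subseteq[m]$.*

*(b) There is an isolating set $J\ne[m]$ such that $Q_{-J}$ satisfies A2.*

**Remark 4.1.** By (b), any matrix satisfying the necessary condition A2 becomes identifiable after $(1+o(1))\log_2k$ suitable items are appended.

For an example of (a), take three copies of each of the rows $011$, $101$ and $110$. If $I$ contains all copies of exactly $s$ of these rows, then $w(I)\ge3s/2$ and $r(Q_{-I})=3-s$. This nine-item test is thus identifiable, although it violates A3.

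**Remark 4.2.** The side conditions in Theorem 4.1(ii) cannot both be dropped. The matrix with rows $10$, $01$, $11$, which is the running example of [10], satisfies A1–A4. Take
$$c=(\tfrac12,\tfrac12,\tfrac9{20}),\qquad g=(0,0,\tfrac14),\qquad p_{00}=p_{01}=p_{10}=\tfrac18,\quad p_{11}=\tfrac58 .$$
Split class $11$ into parts of mass $1/2$ and $1/8$, with success probabilities $1/2$ and $1/4$ on the third item. This shows that the responses follow an equal mixture of three independent Bernoulli$(1/2)$ variables and three independent Bernoulli$(1/4)$ variables. That law is exchangeable, so the data cannot tell which item requires both attributes.

Thus Theorem 4.2 of [10] fails if its assumption of known $g$ is simply removed. The example also shows that the consistency assertion for all complete matrices in the preprint [9, Remark 3] needs further conditions.

### 4.2. The length of the test

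**Corollary 4.3.** *No matrix with $m\le k$ is identifiable, even if $g$ is known. When $c$ and $g$ are both unknown, the following hold.*

*(i) Among the $m\times k$ binary matrices without zero rows, the proportion that are identifiable with their parameters tends to one as $k\to\infty$, uniformly in $m\ge k+1$.*

*(ii) For every sufficiently large $k$, there is an explicit $(k+1)\times k$ matrix that is strongly identifiable with its parameters.*

**Remark 4.3.** A uniformly chosen matrix without zero rows is complete with probability at most $m/(2^k-1)$. Results based on completeness therefore need exponentially many items to cover a typical design.

In the matrix of part (ii), no proper subset of the rows satisfies A3. Indeed, a matrix with $k$ columns and at most $k$ rows satisfies A3 only if it is a permutation matrix, and every row of our matrix has several ones. Its identifiability thus does not come from a smaller block that is strongly identifiable without noise.

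## 5. Discussion

With known guessing probabilities, Theorem 3.1 settles which matrices can be learned from a diversified population. Several questions remain.

First, for unknown guessing probabilities we have not obtained a criterion valid for every matrix. Under A5, our necessary and sufficient conditions for identifiability differ only in the weight given to nested items. Conditions A5 and A6 together exclude single-attribute items, so Theorem 4.1(ii) complements the theorem of Gu and Xu [6] and does not contain it.

Second, $\hat Q$ is defined by an exhaustive search, and the sample size at which the bound of Theorem 2.4 begins to hold depends on $(Q,\theta)$. We make no claim of computational efficiency or of an optimal rate.

Third, Corollary 4.3 is asymptotic, and we have not optimized the constants in its proof. We do not determine the shortest identifiable test for small $k$ and unknown $g$.

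## 6. Proofs of the theorems

### 6.1. Preliminary propositions and lemmas

A collection of sets *generates* the family of all its unions. A finite union-closed family is generated by its irreducible members, and every generating collection contains them. We use three consequences.

- Deleting rows cannot increase $r$, because traces of generators generate the traces.
- A2 implies $r(Q)=k$, as one sees by taking $|I|=1$.
- If $r(Q)=k$, $Q'$ has at most $k$ columns and $\mathcal U(Q')=\mathcal U(Q)$, then $Q'\sim Q$.

For two sets of item parameters with $g_i<c_i$ and $g_i'<c_i'$, put
$$M_c=\{i:c_i'\ne c_i\},\qquad M_g=\{i:g_i'\ne g_i\},\qquad M=M_c\cup M_g,$$
and
$$L_i=\frac1{c_i'-g_i'}\begin{pmatrix}c_i-g_i'&g_i-g_i'\\ c_i'-c_i&c_i'-g_i\end{pmatrix}.$$
Number the rows and columns $0,1$, and write $L_i(X,F)$ for the entry in row $\mathbf 1(i\in X)$ and column $\mathbf 1(i\in F)$. The columns of $L_i$ sum to one, and $\det L_i=(c_i-g_i)/(c_i'-g_i')>0$. For $i\notin M$, $L_i$ is the identity.

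**Lemma 6.1.** *Let $\pi$ have support $\mathcal U(Q)$, and let $\pi'$ be any distribution on subsets of $[m]$. Then $(c,g,\pi)$ and $(c',g',\pi')$ give the same response distribution if and only if*
$$\pi'(X)=\sum_{F\in\mathcal U(Q)}\pi(F)\prod_{i=1}^mL_i(X,F)\qquad\text{for all }X\subseteq[m].\tag{6.1}$$
*In that case every $L_i$ has positive diagonal, and the term indexed by $F$ is nonzero exactly when*
$$F\setminus M_g\subseteq X\subseteq F\cup M_c.\tag{6.2}$$

*Proof.* The $2^m$ functions
$$\prod_{i\in X}\frac{c_i'-R^i}{c_i'-g_i'}\ \prod_{i\notin X}\frac{R^i-g_i'}{c_i'-g_i'},\qquad X\subseteq[m],$$
form a basis for the functions of the response vector. By conditional independence, their expectations under the two models are the two sides of (6.1). This proves the equivalence.

Both $\varnothing$ and $[m]$ lie in $\mathcal U(Q)$, so $g_i<ER^i<c_i$. If the distributions agree, then also $g_i'\le ER^i\le c_i'$. Hence $c_i>g_i'$ and $c_i'>g_i$. The two off-diagonal entries of $L_i$ are nonzero exactly when $i\in M_g$ and $i\in M_c$, respectively, which gives (6.2). ∎

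Every column $K$ of a diversified competitor lies in the support of $\pi'$. By (6.2), it therefore satisfies
$$K\setminus M\in\mathcal U(Q_{-M}).\tag{6.3}$$

**Corollary 6.2.** *Suppose that $c_i'\ge c_i$ and $g_i'\le g_i$ for all $i$. Then (6.1) defines a probability distribution $\pi'$ giving the same responses.*

*(i) If $M_c=I$ and $M_g=\varnothing$, its support is generated by the sets $S_a$ and the singletons of $I$.*

*(ii) If $M_c=M_g=I$, its support is generated by the sets $S_a\setminus I$ and the singletons of $I$.*

*Proof.* The matrices $L_i$ are nonnegative, with positive diagonals and column sums one. So $\pi'$ is a distribution, and its support consists of all $X$ satisfying (6.2) for some $F\in\mathcal U(Q)$. ∎

**Lemma 6.3.** *If a column of $Q$ is a singleton, then $Q$ is not identifiable, even when $g$ is known.*

*Proof.* Let $S_1=\{i\}$, and form $Q'$ by replacing this column with $[m]$. Since $m\ge2$, we have $Q'\nsim Q$. Take any diversified model for $Q'$ with guessing probabilities $g$ and with $c_i'<1$, and increase $c_i'$. By Corollary 6.2(i), applied to $Q'$, the same responses arise from a distribution whose support is generated by $[m],\{i\},S_2,\dots,S_k$. This family is $\mathcal U(Q)$, so the distribution comes from a diversified model for $Q$. ∎

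In general the terms of (6.1) may cancel. The next proposition limits the effect of cancellation.

**Proposition 6.4.** *Consider any competitor. Suppose that $J$ isolates $F_0\in\mathcal U(Q)$ and that $F_0\setminus M_g\subseteq X\subseteq F_0\cup M_c$. Then some set in the support of $\pi'$ agrees with $X$ outside $J\cap M$.*

*Proof.* Put $I=J\cap M$. For $Y\subseteq I$, let
$$u(Y)=\pi'\big((X\setminus I)\cup Y\big),\qquad v(Y)=\sum_{F:\,F\cap I=Y}\pi(F)\prod_{i\notin I}L_i(X,F).$$
By (6.1), $u=\big(\bigotimes_{i\in I}L_i\big)v$.

Consider a nonzero term of $v(F_0\cap I)$. Its index $F$ agrees with $F_0$ on $I$. Outside $M$ it agrees with $X$, and hence with $F_0$. So $F\cap J=F_0\cap J$, which forces $F=F_0$. The term indexed by $F_0$ is nonzero by the hypothesis on $X$. Thus $v\ne0$, and since the $L_i$ are invertible, $u\ne0$. ∎

The last proposition is the main step for unknown $g$. It says that a competitor needs additional columns for the items whose parameters it changes. The proof is in the Appendix.

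**Proposition 6.5.** *Assume A5. Every competitor has at least $w(M)+\beta(Q_{-M})$ columns. Every diversified competitor has at least $w(M)+r(Q_{-M})$ columns.*

### 6.2. Proofs of the main results

**Proof of Theorem 2.4.** (i) Let $Q'\nsim Q$ have at most $k$ columns, and define
$$f(\varepsilon)=\min_{\theta'\in\Theta_\varepsilon(Q')}|T(Q',\theta')-T(Q,\theta)|,\qquad\varepsilon>0,$$
with $f(\varepsilon)=1$ if the set is empty. By compactness and identifiability, $f$ is positive. It is semialgebraic by the Tarski–Seidenberg theorem. A semialgebraic function on a half-line is eventually bounded in absolute value by a power of its argument [2, Proposition 2.6.1]. Applying this to $x\mapsto1/f(1/x)$ gives $f(\varepsilon)\ge\varepsilon^\ell$ for some $\ell$ and all small $\varepsilon$.

Hence, for large $N$, we have $f(1/\log N)>2N^{-1/4}$ for each of the finitely many $Q'$, and also $\theta\in\Theta_{1/\log N}(Q)$. On the event $|\alpha-T(Q,\theta)|\le N^{-1/4}$, the matrix $Q$ then satisfies (2.1) and none of these $Q'$ does. By Hoeffding's inequality, this event fails with probability at most $2^{m+1}e^{-2\sqrt N}$.

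For the parameters, fix $\eta>0$ and repeat the argument with the compact semialgebraic subset of $\Theta_\varepsilon(Q)$ on which $|(c',g',\pi')-(c,g,\pi)|\ge\eta$.

(ii) We have $\Delta_0(Q)\to0$ in probability. By compactness, it suffices to show that no $\theta'\in\Theta_0(Q')$ with $Q'\nsim Q$ gives the true distribution. Strong identifiability excludes this unless $c_i'=g_i'$ for some items $i$. For those items, $c_i'=g_i'=ER^i>g_i\ge0$, which is impossible if $g$ is known. If $g$ is unknown, replace their rows by zeros and set $g_i'=0$. This gives a competitor with a zero row, contrary to strong identifiability. ∎

**Proof of Theorem 3.1.** *Sufficiency.* Condition A1 implies A4, so assume A4 and take any competitor. Here $M_g=\varnothing$, and $\mathcal U(Q)$ contains no singleton. Thus only $F=\varnothing$ contributes to (6.1) for $X=\{i\}$, and $\pi'(\{i\})$ is a positive multiple of $c_i'-c_i$. It follows that $c_i'\ge c_i$ for every $i$. By Corollary 6.2(i), the support of $\pi'$ is generated by $S_1,\dots,S_k$ and the singletons of $M$.

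Under A3, the inclusions $\mathcal U(Q)\subseteq\operatorname{supp}\pi'\subseteq\mathcal U(Q')$ give $Q'\sim Q$. Then $\mathcal U(Q')$ contains no singleton, so $M=\varnothing$ and $\pi'=\pi$.

Now assume A1 and let the competitor be diversified, so that $\operatorname{supp}\pi'=\mathcal U(Q')$. The sets $S_a$ are distinct because the $D_a$ are nonempty. Put $B=\{a:D_a\subseteq M\}$. For $a\notin B$, every generator properly contained in $S_a$ misses the nonempty set $D_a\setminus M$, so $S_a$ is irreducible in $\mathcal U(Q')$. The singletons of $M$ are irreducible too. Therefore
$$|M|+k-|B|\le r(Q')\le k .$$
This gives $|\bigcup_{a\in B}D_a|\le|M|\le|B|$. By A1, $B=\varnothing$, and hence $M=\varnothing$. So $\pi'=\pi$, and the $k$ irreducible sets $S_a$ are the columns of $Q'$.

*Necessity in (i).* If some $D_a$ is empty, column $a$ can be deleted without changing $\mathcal U(Q)$. If some column is a singleton, Lemma 6.3 applies. Suppose that neither happens and that A1 fails for $B$.

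Then $I=\bigcup_{a\in B}D_a$ satisfies $1\le|I|\le|B|$. Take any $\theta$ with all $c_i<1$, and increase $c_i$ for $i\in I$. Each $S_a$ with $a\in B$ is a union of singletons of $I$ and strictly smaller columns. By induction on size, the support in Corollary 6.2(i) is generated by the singletons of $I$ and the $S_a$ with $a\notin B$. These at most $k$ sets are the columns of a diversified competitor. It has a singleton column, so it is not equivalent to $Q$.

*Necessity in (ii).* A matrix $Q'$ violating A3 reproduces $\pi$, and hence the responses, with the same $c$ and $g$. So A3 is necessary. It excludes empty columns, and Lemma 6.3 excludes singletons. ∎

**Proof of Theorem 4.1.** (i) The necessity of A3 follows as in the preceding proof. Suppose that A2 fails for $I$. By Lemma 6.3 we may assume that $Q$ has no singleton column. Take $0<g_i<c_i<1$ for all $i$. For $i\in I$, increase $c_i$ and decrease $g_i$. By Corollary 6.2(ii), there is a diversified competitor whose columns are the singletons of $I$ and the irreducible members of $\mathcal U(Q_{-I})$. It has $|I|+r(Q_{-I})\le k$ columns and is not equivalent to $Q$.

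(ii) By A6, $w(I)=|I|$. Under A2, Proposition 6.5 forces $M=\varnothing$ for every diversified competitor. Then $\pi'=\pi$ and $\mathcal U(Q')=\mathcal U(Q)$. Since $r(Q)=k$, we get $Q'\sim Q$.

Now assume A3. Every nonempty column meets each of the three isolating sets, so $Q$ has no singleton column. Let $I\ne\varnothing$. The singletons of $I$, together with $\beta(Q_{-I})$ suitable subsets of $[m]\setminus I$, generate a family containing $\mathcal U(Q)$. The matrix with these columns is not equivalent to $Q$, so A3 gives
$$|I|+\beta(Q_{-I})>k .$$
Proposition 6.5 now forces $M=\varnothing$ for every competitor. Hence $\pi'=\pi$ and $\mathcal U(Q)\subseteq\mathcal U(Q')$, and A3 gives $Q'\sim Q$. ∎

**Proof of Theorem 4.2.** Fix a diversified competitor. In both cases $r(Q)=k$, so it suffices to prove $M=\varnothing$. In case (a), this follows at once from Proposition 6.5.

In case (b), put $H=[m]\setminus J$. By Proposition 6.4, the following sets are traces on $H$ of members of $\mathcal U(Q')$:

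- $\{j\}$, for $j\in H\cap M_c$;
- $(S_a\setminus M_g)\cap H$, for every $a$;
- $\big((S_a\setminus M_g)\cap H\big)\cup\{j\}$, for $j\in S_a\cap H\cap M_g$.

Consequently $Q'$ has three disjoint groups of columns $K$.

1. For each $j\in H\cap M_g$, there is a column with $K\cap H\cap M_g=\{j\}$.
2. For each $j\in H\cap(M\setminus M_g)$, there is a column with $K\cap H=\{j\}$.
3. There are at least $r(Q_{H\setminus M})$ columns that miss $H\cap M_g$ and meet $H\setminus M$. Indeed, every $S_a\cap(H\setminus M)$ is a union of their traces on $H\setminus M$, and these traces belong to $\mathcal U(Q_{H\setminus M})$ by (6.3).

Thus $|H\cap M|+r(Q_{H\setminus M})\le k$. Since $Q_H$ satisfies A2, we have $H\cap M=\varnothing$. The sets $E_a=S_a\cap H$ are distinct and irreducible, because $r(Q_H)=k$. The third group therefore accounts for all columns of $Q'$, and we may label them $S_1',\dots,S_k'$ with $S_a'\cap H=E_a$.

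The set $H$ isolates $\varnothing$. If $j\in M_c$, Proposition 6.4 applied with $H$ gives $\{j\}\in\mathcal U(Q')$. This is impossible, since $j\notin H$ and all columns of $Q'$ meet $H$. So $M_c=\varnothing$.

Finally, suppose that $j\in M_g$. Among the attributes $a$ with $j\in S_a$, choose one with $E_a$ minimal under inclusion. Let $F$ be the largest member of $\mathcal U(Q)$ with trace $E_a$ on $H$. By irreducibility of $E_a$, every member of $\mathcal U(Q)$ with this trace contains $S_a$, and every member of $\mathcal U(Q')$ with this trace contains $S_a'$.

Take $X=F$ or $X=F\setminus\{j\}$ in (6.1). By (6.2), the index of a nonzero term contains $X$ and has trace $E_a$. It then contains $j$, so it equals $F$. The term indexed by $F$ is nonzero in both cases, and hence $F$ and $F\setminus\{j\}$ both belong to $\mathcal U(Q')$.

The second membership gives $j\notin S_a'$. The first then gives $j\in S_b'$ for some $b$ with $E_b\subsetneq E_a$. By (6.2), $S_b'$ lies in a member of $\mathcal U(Q)$ with trace $E_b$. So some column of $Q$ contains $j$ and has trace inside $E_b$, contradicting the choice of $a$. Hence $M_g=\varnothing$. ∎

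## Appendix: Technical proofs

**Proof of Proposition 6.5.** Enlarge the three isolating sets to a partition $J_1,J_2,J_3$ of $[m]$, and call its parts *blocks*. Let $\rho=r(Q_{-M})$ if the competitor is diversified, and $\rho=\beta(Q_{-M})$ otherwise. Since $r\ge\beta$, it suffices to find $w(M)+\rho$ columns. Repeated columns of $Q'$ are counted once.

Say that $j$ *stands alone* in a set $Y$ if $Y\setminus J_t=\{j\}$ for some $t$. We use the following observation.

$(*)$ *If two different items stand alone in $Y$, then $Y$ consists of these two items, and they lie in different blocks.*

Indeed, if $Y\setminus J_s=\{i\}$ and $Y\setminus J_t=\{j\}$ with $i\ne j$, then $s\ne t$, $j\in J_s$ and $i\in J_t$. Any third element of $Y$ would lie in $J_s\cap J_t=\varnothing$.

Say that a column $K$ of $Q'$ *serves* $j$ in either of two cases:

1. $j\in M_g$, and $j$ stands alone in $K\cap M_g$;
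2. $j\in M\setminus M_g$, $K\subseteq M$, and $j$ stands alone in $K$.

For $t=1,2,3$, let $\mathcal K_t$ be the collection of columns $K$ with $K\not\subseteq M$ and $K\cap M_g\subseteq J_t$.

*Step 1: $|\mathcal K_t|\ge\rho$ for each $t$.* Apply Proposition 6.4 with $J_t$, $F_0=S_a$ and $X=S_a\setminus M_g$. It gives $F'\in\mathcal U(Q')$ with
$$F'\setminus M=S_a\setminus M,\qquad F'\cap M_g\subseteq J_t .$$
So every $S_a\setminus M$ is a union of sets $K\setminus M$ with $K\in\mathcal K_t$, and $|\mathcal K_t|\ge\beta(Q_{-M})$. For a diversified competitor, (6.3) shows that these sets generate exactly $\mathcal U(Q_{-M})$, and then $|\mathcal K_t|\ge r(Q_{-M})$.

*Step 2: Every $j\in M$ is served. If $j$ is not nested and only one column serves it, that column is $\{j\}$.* Let $t$ range over the two indices with $j\notin J_t$.

Suppose that $j\in M\setminus M_g$. Proposition 6.4 with $F_0=\varnothing$ and $X=\{j\}$ yields a column $K$ with
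$$j\in K\subseteq\{j\}\cup(J_t\cap M).$$
This column serves $j$. If the same column arises for both values of $t$, it equals $\{j\}$.

Suppose that $j\in M_g$, and let $a$ be any attribute required by $j$. Proposition 6.4 with $F_0=S_a$ and $X=(S_a\setminus M_g)\cup\{j\}$ yields a column $K$ with
$$j\in K\subseteq(S_a\setminus M_g)\cup\{j\}\cup J_t .$$
This column serves $j$. If only one column serves $j$, it satisfies this inclusion for both values of $t$ and for every such $a$. It then lies in every $S_a$ that contains $j$. When $j$ is not nested, the intersection of those sets is $\{j\}$.

*Step 3: Counting.* A column of the form $\{j\}$ with $j\in M$ pays $1$ to $j$. Every other column pays $1/2$ to each item it serves and $1/3$ to each collection $\mathcal K_t$ containing it. By Step 2, each $j\in M$ receives at least its weight. By Step 1, the three collections together receive at least $\rho$. It remains to check that no column pays more than $1$.

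Let $K\subseteq M$. Then $K$ belongs to no $\mathcal K_t$, and it suffices to show that it serves at most two items. By $(*)$, it serves at most two of each kind. If it serves two of the second kind, then $K\cap M_g=\varnothing$ and it serves none of the first kind. If it serves one of the second kind, then $K\cap M_g$ lies within one block, and by $(*)$ it serves at most one of the first kind.

Let $K\not\subseteq M$. Then $K$ serves only items of the first kind, and there are three cases.

- If $K\cap M_g=\varnothing$, it serves no item and pays $3\cdot\frac13$.
- If $K\cap M_g$ is nonempty and lies within one block, it belongs to one collection and serves at most one item. It pays at most $\frac13+\frac12$.
- Otherwise it belongs to no collection and pays at most $2\cdot\frac12$.

Hence $Q'$ has at least $w(M)+\rho$ columns. ∎

**Proof of Corollary 4.3.** If $m\le k$, then A1 fails when $B$ is the set of all attributes, and Theorem 3.1 gives the first assertion.

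(i) The rows of a uniformly chosen matrix are independent and uniform on the nonzero vectors. We use only the first $\min(m,2k+2)$ rows. Up to an error $O(k2^{-k})$ in total variation, their entries are independent fair bits.

Let $H$ consist of the first $k+1$ items. Condition A2 for $Q_H$ says that
$$r(Q_J)\ge n\qquad\text{whenever }J\subseteq H\text{ and }1\le n=|J|\le k .\tag{A.1}$$
We show that this holds with probability tending to one, in three ranges.

*Case 1: $n\le k/20$.* If $r(Q_J)<n$, then the traces of some $n-1$ columns generate all the other traces on $J$. They generate at most half of the $2^n$ subsets of $J$. So the probability of a failure in this range is at most
$$\sum_{1\le n\le k/20}\binom{k+1}n\binom k{n-1}2^{-(k-n+1)}\le2^{0.6(k+1)-0.95k}\to0 .$$
Here we used the entropy bound $\sum_{n\le k/20}\binom{k+1}n\le2^{0.3(k+1)}$.

*Case 2: $k/20<n\le4k/5$.* For $a\ne b$, the inclusion $S_a\cap J\subseteq S_b\cap J$ has probability $(3/4)^n$. The probability that some $J$ in this range admits $50$ disjoint pairs of attributes with such an inclusion is at most
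$$2^{k+1}k^{100}(3/4)^{5k/2}.$$
This tends to zero because $(3/4)^{5/2}<1/2$.

Outside this event, for each $J$, remove a maximal collection of disjoint pairs with comparable traces. At most $98$ columns are removed, and the remaining traces are pairwise incomparable. A remaining trace is irreducible unless it is a union of removed traces. Hence $r(Q_J)\ge k-98-2^{98}\ge n$ for large $k$.

*Case 3: $n>4k/5$.* For $a\ne b$, the number $|(S_a\setminus S_b)\cap H|$ is binomial with parameters $k+1$ and $1/4$. By Hoeffding's inequality, with probability tending to one all these numbers exceed $k/5+1$, and hence exceed $|H\setminus J|$. The traces on $J$ are then pairwise incomparable, so $r(Q_J)=k$.

This proves (A.1). Condition A2 then passes from $Q_H$ to $Q$. If $I$ meets $H$, then
$$|I|+r(Q_{-I})\ge|I\cap H|+r(Q_{H\setminus I})>k,$$
and otherwise $r(Q_{-I})\ge r(Q_H)=k$.

Suppose that $m\le2k+2$. Splitting the items into three nearly equal groups shows that A5 fails with probability at most $3k^2(3/4)^{\lfloor m/3\rfloor}$. Condition A6 fails with probability at most $m^2(3/4)^k$. So Theorem 4.1(ii) applies with probability tending to one.

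If $m>2k+2$, then items $k+2,\dots,2k+2$ form an isolating set except with probability at most $k^2(3/4)^{k+1}$. Theorem 4.2(b) then applies with $J=[m]\setminus H$.

(ii) Let $k\ge4^{10}$ and $m=k+1$, and label the items by the residues $0,\dots,m-1$ modulo $m$. Put $x_s=(4^s-1)/3$ for $0\le s\le10$, and define
$$S_a=\{a+x_0,\dots,a+x_{10}\}\pmod m,\qquad a=1,\dots,k .$$
The differences $x_s-x_t$ with $s\ne t$ are distinct and smaller than $m/2$ in absolute value. So two columns share at most one item. Each item lies in at least ten columns, and therefore A6 holds.

Partition the labels $0,\dots,m-1$ according to their remainder modulo $3$. Among the integers $a+x_0<\dots<a+x_{10}$, some six consecutive terms lie all in $[0,m)$ or all in $[m,2m)$. Since $x_s\equiv s\pmod 3$, each column has at least two items in each part. Two columns share at most one item, so the traces on each part are pairwise incomparable. This proves A5.

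It remains to verify A3. Let $Q'$ have at most $k$ columns, with $\mathcal U(Q)\subseteq\mathcal U(Q')$. Let $I$ be the set of items that form singleton columns of $Q'$, and put $B=\{a:S_a\subseteq I\}$. Each $S_a$ with $a\notin B$ contains a column of $Q'$ with at least two items, and such a column lies in no other $S_b$. Hence $|I|+k-|B|\le k$, that is, $|I|\le|B|$.

Since $x_0=0$ and $x_1=1$, the set $I$ contains $B\cup(B+1)$. A nonempty proper set of residues is not invariant under adding $1$, so $B\ne\varnothing$ would give $|I|>|B|$. Therefore $B=I=\varnothing$. Each $S_a$ now contains exactly one column of $Q'$ and must equal it. Thus A3 holds, and Theorem 4.1(ii) completes the proof. ∎
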